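# On the Limits of Universality of Structural Graph Neural Networks: a Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks with node identifiers (SGNNs) converge on large random graphs to continuous models called c-SGNNs. Keriven, Bietti and Vaiter proved that c-SGNNs are universal on random geometric graphs over the unit sphere of $\mathbb R^d$, for every invertible kernel, under an injectivity condition on the latent density. We determine when this condition can be dropped for positive analytic densities. For $d\le5$, c-SGNNs are universal up to isometry for every invertible kernel and every such density. For every $d\ge6$ this is false, already for random dot product graphs. We construct $2^{\lfloor d/6\rfloor}$ non-isometric polynomial densities that no c-SGNN distinguishes, and a model with $2^{\lfloor d/6\rfloor}$ communities on which every c-SGNN performs exactly at chance. Spectral identifiers do not help, although spectral embedding solves both problems. Both sides of the threshold come from isoparametric hypersurfaces.

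## 1 Introduction

On a large latent position random graph, a Graph Neural Network (GNN) with fixed weights approaches a continuous network acting on functions of the latent variable [2]. Without node features, the output of this limit is constant whenever the degree function is. Structural GNNs (SGNNs) [3] avoid this by running one GNN per node identifier, pooling the results, and applying a second GNN.

Keriven, Bietti and Vaiter [1] identified the limits of SGNNs and proved their universality on several models. On the sphere, their result covers every continuous invertible kernel, provided that the harmonic components of the density separate points [1, Sec. 5.3]. This condition fails, for instance, whenever the density is a constant plus one spherical harmonic. They asked how far universality extends in several dimensions, whether spectral identifiers add power, and how SGNNs compare with direct estimation of the latent variables.

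**Contribution and outline.** We show that, for positive analytic densities, the condition can be removed exactly when $d\le5$ (Theorem 1, Sec. 2). Sec. 3 constructs the counterexamples for $d\ge6$. They hold at every depth and width, for spectral identifiers, and for stacks of SGNNs. Sec. 4 gives the matching positive result, in both the invariant and the equivariant case. Proofs are in the appendices.

**Related work.** Keriven and Vaiter [4] describe continuous GNNs by closure rules, a viewpoint that we borrow. They also extend the results of [1] to Bernoulli edges for block models and positive semi-definite kernels. Like the recent work [5], they rely on [1] for the spherical case.

For finite graphs, many lower bounds are known [6], including for spectral architectures [7, 8]. For finite point clouds, distance-based message passing is incomplete in $\mathbb R^3$ [9], and marking a node makes it complete there [10]. The 2-WL test is complete in $\mathbb R^3$ and incomplete in $\mathbb R^6$ [11]. These finite counterexamples correspond to atomic latent distributions, whereas ours have positive analytic densities.

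Our quartic is Cartan's [13]. The fact that polynomials in an isoparametric function are stable under the Laplacian is classical; see [14, 15]. Our structure theorem follows the classical route from transnormal functions to isoparametric submanifolds [16, 17], and its subspaces are analogous to the generalized sections of [18].

## 2 Preliminaries

### 2.1 Random graph model

Let $S$ be the unit sphere of $\mathbb R^d$, $d\ge2$, and $\tau$ its uniform probability measure. Latent variables $x_1,\dots,x_n$ are drawn i.i.d. from a law $P$ on $S$. The adjacency matrix $A$ has entries $W(x_i,x_j)$, or $\alpha_n^{-1}\mathrm{Bernoulli}(\alpha_nW(x_i,x_j))$ when the edges are random.

A kernel is **admissible** if $W(x,y)=w(x^\top y)$ with $w:[-1,1]\to[0,1]$ continuous and injective. The **dot product kernel** is $w(t)=(1+t)/2$. Two laws are isometric if an element of $O(d)$ maps one to the other. We write $\mathrm{Aut}(P)$ for the subgroup of $O(d)$ preserving $P$.

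### 2.2 Continuous SGNNs and their features

A c-GNN alternates polynomial filters of the operator $Th=\int W(\cdot,z)h(z)\,dP(z)$ with biases and ReLU activations, and ends with a multilayer perceptron (MLP). Given two c-GNNs $\Phi,\Phi'$, the equivariant c-SGNN of [1] is

$$\Psi_P=\Phi'\Big(\int\Phi\big(\eta(\cdot,x)\big)\,dP(x)\Big).$$

The invariant version $\bar\Psi_P$ integrates against $P$ before the last MLP. The identifier is $\eta=W$ (one-hop) or $\eta=TW$ (two-hop). With random edges, a fixed two-hop SGNN converges to its c-SGNN when $\alpha_n\gg\sqrt{\log n/n}$ and $W$ is Lipschitz [1, Sec. 3].

A **feature** is an expression $\phi(x,y)$ in a root $x$ and a node $y$, built from $W(x,y)$ by the following operations:

- **(F1)** apply a continuous function to finitely many features;
- **(F2)** pass a message: $T\phi(x,y)=\int W(y,z)\phi(x,z)\,dP(z)$;
- **(F3)** pool, $\Pi\phi(x,y)=\int\phi(z,y)\,dP(z)$, or take a diagonal, $\phi(x,x)$ or $\phi(y,y)$.

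Its value in the model $P$ is a continuous function $\phi_P$ on $S\times S$. A **node feature** is one that does not depend on $x$. An **inner feature** uses only (F1) and (F2).

Every equivariant c-SGNN output is a node feature. This remains true if pooled outputs are fed into further SGNNs.

On any finite family of dot product models, features also include the spectral kernels $\sum_{\lambda\ne0}h(\lambda)E_\lambda(x,y)$. Here $E_\lambda$ is the kernel of the eigenprojector of $T$, and $h$ is arbitrary. Indeed, $T$ has finite rank, so it suffices to interpolate $h(\lambda)/\lambda$ by a polynomial. Features therefore cover spectral identifiers, and message passing with spectral edge features as in [7].

### 2.3 Universality up to isometry

Since c-SGNNs respect isometries, the strongest possible properties are the following.

- **(Inv)** If $\bar\Psi_P=\bar\Psi_{P'}$ for all c-SGNNs, then $P$ and $P'$ are isometric.
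- **(Eq)** The outputs $\Psi_P$ are uniformly dense in the continuous $\mathrm{Aut}(P)$-invariant functions on $S$.

By the Stone–Weierstrass argument of [1, Secs. 4.1 and 5.1], (Inv) is equivalent to universality on compact families of laws modulo isometry. Likewise, (Eq) is equivalent to separation of the orbits of $\mathrm{Aut}(P)$.

**Theorem 1.** *Use either one-hop or two-hop identifiers. Each of (Inv) and (Eq) holds for all admissible kernels and all positive real-analytic densities on $S$ if and only if $d\le5$.*

This follows from Propositions 1 and 2 and Theorem 3 below.

## 3 Approximation power: dimension six and above

### 3.1 Generic result

For a $3\times2$ matrix $z$ with Frobenius norm $|z|$, set

$$F(z)=|z|^4-8\det(z^\top z).$$

This quartic is harmonic, and no orthogonal map of $\mathbb R^6$ carries $F$ to $-F$ (App. A.1). We show that c-SGNNs nevertheless behave as if such a map existed.

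Let $d\ge6$ and $m=\lfloor d/6\rfloor$. Write a point as $x=(x^0,x^1,\dots,x^m)$, with $x^0\in\mathbb R^{d-6m}$ and $x^i\in\mathbb R^{3\times2}$. The group $G=(O(3)\times O(2))^m$ acts on the blocks $x^1,\dots,x^m$ by left and right multiplication. For $s\in\{\pm1\}^m$, let

$$I_s(x)=\Big(x^0,\ \big(|x^i|^2,\ s_iF(x^i)\big)_{i=1}^m\Big),\qquad I=I_{(1,\dots,1)}.$$

By the singular value decomposition, the fibers of each $I_s$ are the $G$-orbits, and all the $I_s$ have the same image. For a $G$-invariant law $P$, let $P_s$ be the $G$-invariant law under which $I_s$ is distributed as $I$ is under $P$. If $P$ has density $\varphi\circ I$, then $P_s$ has density $\varphi\circ I_s$ (App. A.1).

**Theorem 2.** *Take the dot product kernel and any $G$-invariant law $P$. For every node feature $\phi$ there is a function $\psi$ such that*

$$\phi_{P_s}=\psi\circ I_s\qquad\text{for all }s\in\{\pm1\}^m.$$

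*In particular, $\bar\Psi_{P_s}$ does not depend on $s$, for any c-SGNN.*

The form of the kernel is used only when a message is passed before pooling. The theorem therefore holds for every admissible kernel if the identifier is one-hop and the inner network is an MLP, as in the proof of the spherical result of [1].

### 3.2 Permutation-invariant case

Let $Q(x)=\sum_{i=1}^m i|x^i|^2-c|x|^2$, with $c$ chosen to make $Q$ harmonic.

**Proposition 1.** *The $2^m$ positive quartic densities*

$$f_s(x)=1+\frac1{m+2}\Big(Q(x)+\sum_{i=1}^m s_iF(x^i)\Big)$$

*are pairwise non-isometric. For the dot product kernel, every invariant c-SGNN takes the same value on all of them.*

For $d=6$ the two densities are simply $1\pm F/3$.

Theorem 2 also applies to the uniform laws on the two submanifolds $\{F=1\}\cong(\mathbb S^2\times\mathbb S^1)/\pm1$ and $\{F=-1\}\cong SO(3)$ of $\mathbb S^5$. The first has an infinite fundamental group and the second a finite one. So c-SGNNs cannot even determine the topology of a connected latent 3-manifold.

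### 3.3 Permutation-equivariant case

**Proposition 2.** *Take the dot product kernel. For $\kappa>0$, let $P$ have density proportional to*

$$\exp\Big(Q(x)+\kappa\sum_{i=1}^m\big(3F(x^i)^2-|x^i|^8\big)\Big),$$

*and let $X\sim P$. The label $\ell(x)=(\operatorname{sign}F(x^i))_{i=1}^m$ is $\mathrm{Aut}(P)$-invariant, and $\ell(X)$ is uniform on $\{\pm1\}^m$. It is independent of $\Psi_P(X)$ for every c-SGNN. Thus every c-SGNN classifier has accuracy exactly $2^{-m}$, and (Eq) fails.*

For $d=6$ and large $\kappa$, the two communities are well separated. They concentrate near the two manifolds above, which lie at angular distance $\pi/4$.

### 3.4 Comparison with spectral embedding

Adjacency spectral embedding [20] solves both problems when $\alpha_n\gtrsim\log n/n$. Let $\mathbf X$ be the $n\times d$ matrix of latent positions. By [19], with high probability,

$$\|2A-\mathbf 1\mathbf 1^\top-\mathbf X\mathbf X^\top\|=O(\sqrt{n/\alpha_n})=o(n).$$

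Let $\hat{\mathbf X}\hat{\mathbf X}^\top$ be a best positive semi-definite approximation of $2A-\mathbf 1\mathbf 1^\top$ of rank at most $d$, in operator norm. It is within $o(n)$ of $\mathbf X\mathbf X^\top$ in operator norm. The difference has rank at most $2d$, so the same holds in trace norm. The Powers–Størmer inequality [21] then gives

$$\min_{R\in O(d)}\|\hat{\mathbf X}-\mathbf XR\|_F^2=o(n).$$

This identifies $s$ in Proposition 1. In Proposition 2, rotating the estimated positions to fit $P$ in Wasserstein distance recovers them asymptotically up to $\mathrm{Aut}(P)$. This gives all but $o(n)$ of the labels.

## 4 Approximation power: dimension five and below

**Theorem 3.** *Let $2\le d\le5$, let $W$ be admissible, and let $P,P'$ have positive real-analytic densities $f,f'$. Use either one-hop or two-hop identifiers.*

1. *If $\Psi_P(y)=\Psi_{P'}(y')$ for all c-SGNNs, some $R\in O(d)$ satisfies $f'\circ R=f$ and $Ry=y'$.*
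2. *If $\bar\Psi_P=\bar\Psi_{P'}$ for all c-SGNNs, some $R\in O(d)$ satisfies $f'\circ R=f$.*

The proof has two main ingredients. Extend $f$ to $\mathbb R^d\setminus\{0\}$ as a homogeneous function of degree $0$. Call a subspace $U$ **stable** if $\nabla f(u)\in U$ for all nonzero $u\in U$. Let $U_x$ be the smallest stable subspace containing $x$, and $\pi_x$ the orthogonal projection onto it. Primes denote the same objects for $f'$.

The first ingredient says that the inner network rooted at $x$ recovers coordinates on $U_x$. It holds in every dimension and needs no smoothness of the kernel.

**Proposition 3.** *Let $W$ be admissible and let $f,f'$ be positive and of class $C^2$. Suppose that $\phi_P(x,y)=\phi_{P'}(x',y')$ for all inner features $\phi$. Then there is a linear isometry $L$ from $U_x$ onto $U'_{x'}$ such that*

$$Lx=x',\qquad L\pi_xy=\pi'_{x'}y',\qquad f'\circ L=f,\qquad(\Delta f')\circ L=\Delta f.$$

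The second says that, for $d\le5$, only a few symmetries can keep $U_x$ small. Consider the following triples $(G,U,\delta)$.

- **Type I.** There is an orthogonal decomposition $\mathbb R^d=V_0\oplus\dots\oplus V_q$, with $0\le q\le2$ and $\dim V_i\ge2$ for $i\ge1$. For unit vectors $n_i\in V_i$,
$$G=\prod_{i\ge1}SO(V_i),\qquad U=V_0\oplus\bigoplus_{i\ge1}\mathbb Rn_i,\qquad\delta(u)=\prod_{i\ge1}|n_i^\top u|^{\dim V_i-1}.$$
- **Type II.** The space $\mathbb R^5$ is identified isometrically with the traceless symmetric $3\times3$ matrices. The group $G=SO(3)$ acts by conjugation, $U$ consists of the diagonal matrices, and $\delta(u)=\prod_{i<j}|u_{ii}-u_{jj}|$.

In both types, $\delta$ has degree $d-\dim U$. The hyperplanes of $U$ on which it vanishes are its **walls**.

**Proposition 4.** *Let $d\le5$ and let $f$ be analytic and nonconstant. There is a triple of type I or II such that $G$ preserves $f$ and, for almost every $x$, $U_x=gU$ whenever $g\in G$ and $x\in gU$.*

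In each of these triples, an isometry of $U$ that preserves $\delta$ extends to an isometry of $\mathbb R^d$ that permutes the orbits. This is what fails in dimension six. There, the rotation by $\pi/4$ of the diagonal $3\times2$ matrices has no such extension.

## 5 Conclusion and outlooks

For positive analytic densities, the spherical universality theorem of [1] holds up to isometry without its injectivity condition exactly when $d\le5$. Beyond that dimension, c-SGNNs miss structure that spectral embedding recovers, even with spectral identifiers.

Our counterexample for full c-SGNNs uses the dot product kernel. We do not know whether one exists for the Gaussian kernel, or whether Theorem 3 holds for all continuous positive densities. Our results concern networks whose weights do not depend on $n$.

## Appendix A. Dimension six and above

The classical facts (C1)–(C3) used below are stated in App. C.

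### A.1 The quartic

In this subsection $d=6$ and $G=O(3)\times O(2)$. Let $U$ be the plane of diagonal $3\times2$ matrices, and $\pi$ the projection onto it. This plane is exactly the fixed space of the subgroup $H$ of maps

$$z\mapsto\mathrm{diag}(\epsilon_1,\epsilon_2,\epsilon_3)\,z\,\mathrm{diag}(\epsilon_1,\epsilon_2),\qquad\epsilon_i=\pm1.$$

On $U$ we have $F(\mathrm{diag}(a,b))=\mathrm{Re}(a+ib)^4$. Hence $F\circ J=-F$ on $U$, where $J$ is the rotation by $\pi/4$.

**$F$ and $-F$ are not isometric.** The cone $\{F=|z|^4\}$ contains the three-dimensional space of matrices whose second column is zero. The cone $\{F=-|z|^4\}$ consists of the matrices $[p,p']$ with orthogonal columns of equal length. Equivalently, $p+ip'$ is null for the standard bilinear form on $\mathbb C^3$. A real subspace of null vectors spans a totally isotropic complex subspace, which has complex dimension at most $1$. So the second cone contains no three-dimensional subspace.

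**Harmonics.** We have $\Delta|z|^4=32|z|^2$ and $\Delta\det(z^\top z)=4|z|^2$, so $\Delta F=0$. At points of $U$, the gradient of $F$ is fixed by $H$, hence lies in $U$. Thus $|\nabla F|=4|z|^3$ on $U$, and everywhere by invariance. On the sphere, every polynomial $p$ therefore satisfies

$$\Delta_S\,p(F)=16\big[(1-F^2)p''(F)-2Fp'(F)\big].$$

For the Legendre polynomial $p_j$, the right side is $-4j(4j+4)p_j(F)$. So $p_j(F)$ is a spherical harmonic of degree $4j$.

In particular, $\int p_j(F)\,d\tau=0$ for $j\ge1$, so $F$ is uniform on $[-1,1]$ under $\tau$. Applying this to each block gives $\tau_s=\tau$ in every dimension $d\ge6$. This proves the formula for the density of $P_s$ in Sec. 3.1.

**Lemma 1.** *Let $g$ be Haar distributed in $G$. If $|y'|=|y|$ and $F(y')=-F(y)$, then $J^{-1}\pi(gy')$ and $\pi(gy)$ have the same law.*

*Proof.* We may assume $|y|=1$. For $u\in U\cap S$, the moment $\mathbb E(u^\top gy)^k$ is a continuous function of $F(y)$. By (C1), its integral against $p_j(F(y))\,d\tau(y)$ is $\lambda_{kj}p_j(F(u))$, with $\lambda_{kj}=0$ for $4j>k$. Therefore

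$$\mathbb E(u^\top gy)^k=\sum_{4j\le k}(2j+1)\lambda_{kj}\,p_j(F(u))\,p_j(F(y)).$$

Each $p_j$ is even or odd, so the sum is unchanged when $(u,y)$ is replaced by $(Ju,y')$. The two bounded random vectors thus have the same moments in every direction. ∎

### A.2 Proof of Theorem 2

Now let $d\ge6$. Let $U$ be the sum of the $x^0$ space and the $m$ diagonal planes, with projection $\pi$. It is the fixed space of $H^m$. Let $J_s:U\to U$ act by $J$ on the planes with $s_i=-1$, and by the identity elsewhere. Then $I_s(J_su)=I(u)$. Set

$$\theta_s(y)=\big(J_s^{-1}\pi y,\ I_s(y)\big).$$

Lemma 1, applied independently in each block, gives:

> $(*)$ For Haar distributed $g$, the law of $\theta_s(gy)$ depends on $(s,y)$ only through the value $I_s(y)$.

In particular, neither the set $\theta_s(S)$ nor the law of $\theta_s(Y)$ for $Y\sim P_s$ depends on $s$.

We show by induction that every feature has the form

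$$\phi_{P_s}(J_su,y)=\chi\big(u,\theta_s(y)\big)\qquad(u\in U\cap S,\ y\in S),\tag{1}$$

with $\chi$ independent of $s$. Such a $\chi$ is continuous, since $\theta_s$ is a quotient map onto its image. We also use the invariance $\phi_{P_s}(gx,gy)=\phi_{P_s}(x,y)$ for $g\in G$.

The kernel has the form (1), because $(J_su)^\top y=u^\top J_s^{-1}\pi y$. Operation (F1) clearly preserves (1).

*Messages.* With $Y\sim P_s$,

$$T\phi_{P_s}(J_su,y)=\tfrac12\,\mathbb E\,\chi(u,\theta_s(Y))+\tfrac12\,y^\top\mathbb E\big[Y\chi(u,\theta_s(Y))\big].$$

The group $H^m$ preserves $P_s$ and $\theta_s$, so the last expectation lies in $U$. We may therefore replace $y^\top Y$ by $(J_s^{-1}\pi y)^\top(J_s^{-1}\pi Y)$. The result depends only on $u$, on $\theta_s(y)$ and on the law of $\theta_s(Y)$.

*Pooling.* Choose a law $\nu$ on $U\cap S$ under which $I$ is distributed as under $P$. If $u\sim\nu$ and $g$ is independent and Haar distributed, then $g^{-1}J_su\sim P_s$. Hence

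$$\Pi\phi_{P_s}(y)=\mathbb E\,\phi_{P_s}(J_su,gy)=\mathbb E\,\chi(u,\theta_s(gy)).$$

By $(*)$, this is a function of $I_s(y)$ that does not depend on $s$.

*Diagonals.* We have $\phi_{P_s}(J_su,J_su)=\chi(u,(u,I(u)))$. By $G$-invariance, this is also the value of $\phi_{P_s}(y,y)$ whenever $I_s(y)=I(u)$. So both diagonals have the form (1).

This completes the induction. A node feature satisfies $\phi=\Pi\phi$, so the pooling step gives $\phi_{P_s}=\psi\circ I_s$. Its integral against $P_s$ is then independent of $s$.

Finally, for a node feature, $T\phi=\Pi[W(x,y)\phi(x,x)]$ uses only (F1) and (F3). This justifies the remark on other kernels. ∎

### A.3 Proofs of Propositions 1 and 2

On $S$ we have $|Q|\le m$ and $\sum_i|F(x^i)|\le1$. Both polynomials are harmonic, so each $f_s$ is a positive probability density. Theorem 2 shows that the invariant outputs agree.

Suppose $f_{s'}\circ R=f_s$. Comparing the harmonic components of degree two gives $Q\circ R=Q$, so $R$ preserves each block. Comparing those of degree four gives $s_i'F\circ R=s_iF$ on block $i$. By App. A.1, $s'=s$. This proves Proposition 1.

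In Proposition 2, the polynomial $3F^2-|z|^8$ is harmonic, as it equals $2p_2(F)$ on $\mathbb S^5$. Applying the same comparison to the logarithm of the density shows that every $R\in\mathrm{Aut}(P)$ preserves the blocks and each $F(x^i)^2$. It thus maps the polynomial $F(x^i)$ to $\pm F(x^i)$, and the minus sign is excluded by App. A.1. Hence $F(x^i)$ and $\ell$ are invariant.

Here $P_s=P$ for every $s$. So $\ell(X)$ is uniform and independent of $\big(X^0,(|X^i|,|F(X^i)|)_i\big)$. By Theorem 2, $\Psi_P=\psi\circ I_s$ for all $s$, so $\Psi_P(X)$ is a function of that vector. In particular, the nonzero continuous invariant function $F(x^1)$ is orthogonal in $L^2(P)$ to every output. ∎

## Appendix B. Dimension five and below

### B.1 From outputs to features

Let $\Gamma_P(x,y)\in\mathbb R^{\mathbb N}$ list the inner features in which (F1) uses only polynomials with rational coefficients. On two given models, these features approximate every inner feature uniformly. By the universality of MLPs, so do one-hop inner networks.

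**Lemma 2.** *Under hypothesis 1 of Theorem 3, $\Gamma_P(X,y)$ and $\Gamma_{P'}(X',y')$ have the same law, where $X\sim P$ and $X'\sim P'$. Under hypothesis 2, some pair $(y,y')$ satisfies hypothesis 1.*

*Proof.* With one-hop identifiers, approximation gives $\Pi\phi_P(y)=\Pi\phi_{P'}(y')$ for all inner features. These are closed under products, so the two laws have the same moments and coincide.

With two-hop identifiers, let $W_n$ be the symmetric kernel $(\mathrm{Id}-(\mathrm{Id}-T^2)^n)W$, clipped to $[0,1]$. It is built from $TW$. So the same equality holds for the feature $\phi_n$ obtained from $\phi$ by replacing the input $W$ with $W_n$.

If $Th=0$ in $L^2(P)$, then $Th=0$ everywhere, by continuity and full support. Hence $W(x,\cdot)\perp\ker T$ for every $x$. Since $T$ is self-adjoint with norm at most $1$, it follows that $W_n(x,\cdot)\to W(x,\cdot)$ in $L^2(P)$.

By induction, $\phi_n$ is uniformly bounded and converges to $\phi$ in probability in each variable when the other is fixed. After an application of $T$, the convergence is even pointwise. Thus $\Pi\phi_n\to\Pi\phi$ pointwise in both models, and we conclude as before.

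Under hypothesis 2, consider the sequence of outputs of all equivariant c-SGNNs with rational weights. The mean of any MLP of finitely many of them is an invariant c-SGNN. So the sequence has the same law under $P$ and $P'$, and its two compact ranges meet. Continuity in the weights gives hypothesis 1. ∎

### B.2 Proof of Proposition 3

Set $\gamma=\Gamma_P(x,\cdot)$ and $\gamma'=\Gamma_{P'}(x',\cdot)$. Call $p,p'\in S$ **mates** if $\gamma(p)=\gamma'(p')$. By assumption, $y$ and $y'$ are mates.

**Step 1: every point has a mate.** The function $w$ vanishes at most once, so $T1$ and $TW$ are positive. The square of the Markov operator $\tilde Th=Th/T1$ therefore has a positive continuous kernel. By Doeblin's theorem, $\tilde T^nh$ converges uniformly to $\int h\,T1\,dP/\int T1\,dP$. Hence

$$\frac{\tilde T^n(\phi/T1)}{\tilde T^n(1/T1)}\longrightarrow\int\phi(x,z)\,dP(z).$$

The left side is an inner feature. Evaluating it at $(x,y)$ and $(x',y')$ shows that $\gamma_\sharp P=\gamma'_\sharp P'$. Taking supports gives $\gamma(S)=\gamma'(S)$.

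**Step 2: matching linear forms.** Consider the vector space

$$\mathcal L=\{(u,u'):\ u^\top p=u'^\top p'\text{ for all mates }p,p'\}.$$

It contains $(x,x')$, because $w$ is injective. Maximizing over mates gives $|u|=|u'|$ on $\mathcal L$. So $\mathcal L$ is the graph of a linear isometry $L$ between two subspaces.

Fix unit vectors $(u,u')\in\mathcal L$ and mates $p,p'$. The form $u^\top z$ is a continuous function of $\gamma(z)$, and $u'^\top z$ is the same function of $\gamma'(z)$. For continuous $\psi$, Stone–Weierstrass then gives inner features that converge uniformly to $\psi(u^\top z)$ in the first model and to $\psi(u'^\top z)$ in the second. Their means agree by Step 1. Their messages at $p$ and $p'$ agree because these points are mates.

Choose $R\in O(d)$ with $Ru=u'$ and $Rp=p'$, and set $h=f-f'\circ R$. We have shown that

$$\int\psi(u^\top z)\,h(z)\,d\tau(z)=\int\psi(u^\top z)\,w(p^\top z)\,h(z)\,d\tau(z)=0.$$

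So both $h$ and $w(p^\top\cdot)h$ have mean zero on every parallel $\{z\in S:u^\top z=\cos\beta\}$. Expanding the mean of $h$ as $\beta\to0$ gives $h(u)=\Delta h(u)=0$.

**Step 3: gradients match.** We claim that $\nabla h(u)^\top p=0$. Suppose not. As $\nabla h(u)\perp u$, we have $p\ne\pm u$. Let $e$ be the unit vector along $p-(p^\top u)u$, and let $a=\nabla h(u)^\top e\ne0$.

For $d\ge3$, parametrize the parallel by

$$z=u\cos\beta+\big(te+\sqrt{1-t^2}\,\zeta\big)\sin\beta,$$

where $t\in[-1,1]$ and $\zeta$ is a unit vector orthogonal to $u$ and $e$. Let $h_\beta(t)$ be the average of $h(z)$ over $\zeta$. As $\beta\to0$,

$$h_\beta(t)/\beta\to at\ \text{ uniformly on }[-1,1],\qquad h_\beta'(t)/\beta\to a\ \text{ uniformly on }[-\tfrac12,\tfrac12].$$

For small $\beta$, the function $h_\beta$ therefore has exactly one zero $t_0$, where it changes sign. On the parallel, $w(p^\top z)=\omega(t)$ is a strictly monotone function of $t$. Hence $(\omega(t)-\omega(t_0))h_\beta(t)$ has a constant nonzero sign for $t\ne t_0$. But its mean is zero by Step 2, a contradiction. For $d=2$, the parallel consists of the two points $t=\pm1$, and the same argument applies with $t_0=0$.

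Thus $\nabla f(u)^\top p=\nabla f'(u')^\top p'$ for all mates. In other words, $(\nabla f(u),\nabla f'(u'))\in\mathcal L$.

**Step 4: conclusion.** The domain and the range of $L$ are stable, and $L$ intertwines the two gradients. So $L$ maps $U_x$ onto $U'_{x'}$. Step 2 gives the identities for $f$ and $\Delta f$. Finally, $u^\top y=(Lu)^\top y'$ for all $u\in U_x$, which gives $L\pi_xy=\pi'_{x'}y'$. ∎

### B.3 Proof of Proposition 4

**Step 1: analytic generators.** Let $\mathcal V$ be the smallest family of vector fields on $\mathbb R^d\setminus\{0\}$ that contains $x\mapsto x$ and is closed under

$$(v_1,\dots,v_k)\longmapsto D^k\nabla f(x)[v_1(x),\dots,v_k(x)],\qquad k\ge0.$$

These fields are analytic, and they are tangent to every stable subspace.

If $\nabla f(x)\ne0$, their values at $x$ span $U_x$. Indeed, their span $E$ has dimension at least two, so $E\setminus\{0\}$ is connected. The Taylor series of $\nabla f|_E$ at $x$ takes values in $E$, so $E$ is stable by analytic continuation.

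Let $r\ge2$ be the maximal dimension of this span. Let $\Omega$ be the set where this maximum is attained and $\nabla f\ne0$. It is an open cone of full measure. If $r=d$, we are in type I with $q=0$. Assume $r<d$, and set $Z_x=U_x^\perp$ for $x\in\Omega$.

By stability, each symmetric tensor $D^kf(x)$ vanishes when one argument lies in $Z_x$ and all the others lie in $U_x$. Induction on the construction of $\mathcal V$ then gives

$$Dv(x)z\in Z_x\qquad(v\in\mathcal V,\ z\in Z_x).\tag{2}$$

**Step 2: the distribution $Z$ is integrable.** If $r=2$, it is tangent to the common level sets of $|x|$ and $f$. If $r=4$, it has dimension one.

Let $r=3$. The three gradient fields $x$, $\nabla f$ and $v=\frac12\nabla|\nabla f|^2$ belong to $\mathcal V$. If they are independent somewhere, they span $U_x$ on a dense set. The Frobenius condition holds on that set, hence on $\Omega$ by continuity.

Otherwise, an integral curve $c$ of $\nabla f$ in $\Omega\cap S$ satisfies $c''=v(c)\in\mathrm{span}(c,c')$. It is then an arc of a great circle. By analyticity the plane of that circle is stable, which contradicts $r=3$.

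**Step 3: the leaves have constant principal curvatures.** Let $M\subset S\cap\Omega$ be a small connected integral manifold of $Z$ through a point $x$. Its normal space at $p$ is $U_p$. By (2), the fields of $\mathcal V$ are parallel normal fields along $M$. So $v(x)\mapsto v(p)$ defines an isometry $\iota_p:U_x\to U_p$.

For $u\in U_x$, let $B_p(u):Z_p\to Z_p$ be the differential of $p\mapsto\iota_pu$. It is the negative of a shape operator, hence symmetric, and $B_p(x)=\mathrm{Id}$. The normal bundle has a parallel frame, so at each $p$ these operators commute, by the Ricci equation.

For $u\ne0$, the value $f(\iota_pu)$ does not depend on $p$, because $\nabla f(\iota_pu)\in U_p$. Thus $\iota_p$ carries $f|_{U_x}$ to $f|_{U_p}$. Both subspaces are stable, so $v(\iota_pu)=\iota_pv(u)$ for all $v\in\mathcal V$.

Suppose that the vectors $v(u)$ span $U_x$, and write $x=\sum_jc_jv_j(u)$. Applying $\iota_p$ gives

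$$p=\sum_jc_jv_j(\iota_pu)\qquad(p\in M).$$

So $p\mapsto\iota_pu$ has a smooth left inverse, and $B_p(u)$ is invertible for every $p$.

Now take any $u\in U_x\setminus\mathbb Rx$. By analyticity, the vectors $v(x+tu)$ span $U_x$ for all $t$ outside a discrete set. For these $t$, the operator $\mathrm{Id}+tB_p(u)$ is invertible for all $p$. The eigenvalues of $B_p(u)$ therefore lie in a countable set that does not depend on $p$. By continuity they are constant.

**Step 4: classification.** Let $V_0=\{u\in U_x:B_x(u)=0\}$. A space of commuting symmetric operators on $Z_x$ has dimension at most $d-r$. So $b=r-\dim V_0$ satisfies

$$1\le b\le\min(r,d-r)\le2.$$

For $u\in V_0$, Step 3 gives $B_p(u)=0$ for all $p$, so $u$ is a constant normal vector. Hence $M$ lies in the sphere $S\cap(x+V_0^\perp)$, where it has codimension $b-1$.

If $b=1$, then $M$ is open in that sphere. If $b=2$, it is a hypersurface of dimension at most three with constant principal curvatures. These are not all equal, by the definition of $V_0$, so (C2) applies. In all cases, $M$ is open in a principal orbit of a group $G$ of type I or II, and we may take $U=U_x$.

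**Step 5: invariance.** Let $g_t$ be a one-parameter subgroup of $G$, and let $u\in U\setminus\{0\}$. Orbits meet $U$ orthogonally, so $g_tu$ is a parallel normal field along $g_tx$. For small $t$ it equals $\iota_{g_tx}u$, and so $f(g_tu)=f(u)$. By analyticity this holds for all $t$. Since $G$ is connected and compact and $GU=\mathbb R^d$, the density $f$ is $G$-invariant.

Finally, if $p\in\Omega\cap gU$, then $gU$ is a stable subspace of dimension $r$ containing $p$. It therefore equals $U_p$. ∎

**Lemma 3.** *In Proposition 4, $f|_U$ is not invariant under all the rotations of any plane $\Lambda\subset U$.*

*Proof.* Otherwise it is also invariant under $O(\Lambda)$, which has the same orbits. This group contains a reflection that fixes a point $x$ with $U_x=U$. The mirror of that reflection is a smaller stable subspace containing $x$, a contradiction. ∎

### B.4 Proof of Theorem 3

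By Lemma 2, it suffices to prove part 1. We can couple $X\sim P$ and $X'\sim P'$ so that $\Gamma_P(X,y)=\Gamma_{P'}(X',y')$ almost surely. Proposition 3 gives $f(X)=f'(X')$. If one density is constant, so is the other, and the result is clear.

Otherwise, let $(G,U,\delta)$ and $(G',U',\delta')$ be given by Proposition 4, with projections $\pi,\pi'$ onto $U,U'$. By (C3), we can write $X=g^{-1}u$. Here $g$ is Haar distributed in $G$, and $u$ is independent of $g$ with density $\delta f$ on $U\cap S$, after rescaling $\delta$. Write $X'=g'^{-1}u'$ in the same way.

Almost surely, Proposition 3 yields an isometry $k=g'Lg^{-1}:U\to U'$ that carries $(f,\Delta f)$ to $(f',\Delta f')$ and satisfies

$$ku=u',\qquad k\,\pi(gy)=\pi'(g'y').\tag{3}$$

Using one such $k$, apply an orthogonal map to the second model so that $U'=U$, with $f'=f$ and $\Delta f'=\Delta f$ on $U$. Then (3) holds almost surely for some $k$ in the compact group $K$ of isometries of $U$ that preserve these two functions.

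Fix $\bar y\in Gy\cap U$. We claim that some $k\in K$ satisfies

$$\delta'\circ k\ \propto\ \delta,\qquad k\bar y\in G'y'.\tag{4}$$

**Case A: $\dim U=2$, or each of $\delta,\delta'$ has at most one wall.** Let $k\in K$ and $\xi=\nabla\log\big(\delta/(\delta'\circ k)\big)$. The Laplacian formula in (C3), applied to both models, gives $\xi^\top\nabla f=0$ off the walls.

In this case the rational field $\xi$ takes values in a fixed plane $\Lambda\subset U$. Also $\xi(u)\perp u$, because $\delta$ and $\delta'$ have the same degree. So $\xi$ is tangent to the orbits of the rotations of $\Lambda$. If $\xi\not\equiv0$, it is nonzero on a dense set, and $f|_U$ is invariant under these rotations. This contradicts Lemma 3. Hence $\xi=0$, and comparing poles gives $\delta'\circ k\propto\delta$ for every $k\in K$.

Now take a sequence of outcomes satisfying (3) along which $gy\to\bar y$. By compactness, we may assume that $k$ and $g'$ converge. In the limit, $k\bar y=\pi(g'y')$. This is a unit vector, so it equals $g'y'$, which proves (4).

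**Case B: all other situations.** Then $d=5$ and $\dim U=3$. The assertion of the theorem is symmetric in the two models, so we may assume $\delta\propto|n_1^\top u||n_2^\top u|$ with $n_1\perp n_2$. The group $K$ is finite by Lemma 3, since an infinite closed subgroup of $O(3)$ contains all the rotations about some axis.

Let $\mu$ and $\mu'$ be the laws of $\pi(gy)$ and $\pi(g'y')$. By (3), the measures $\delta f\,du\otimes\mu$ and $\delta'f\,du\otimes\mu'$ have the same average under $K$. Cancel the positive $K$-invariant factor $f$. For every ball $N$ centered at $\bar y$, continuity and homogeneity then give

$$\sum_{k\in K}\mu(kN)\,\delta(ku)=\sum_{k\in K}\mu'(kN)\,\delta'(ku)\qquad(u\in U).$$

Each term is a nonnegative multiple of $(n^\top u)^2$, or of $|n^\top u||\tilde n^\top u|$ with $n\perp\tilde n$. Take the jump of the normal derivative across the plane $n_1^\perp$. This is a function on that plane; take the jump of its normal derivative across the line $n_1^\perp\cap n_2^\perp$. These two operations annihilate every term except the multiples of $\delta$, and give a positive result on $\delta$.

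Since $\mu(N)>0$, the left side gives a positive result. So some $k$ satisfies $\delta'\circ k\propto\delta$ and $\mu'(kN)>0$. As $K$ is finite, one such $k$ works for arbitrarily small $N$. Then $k\bar y\in\operatorname{supp}\mu'=\pi(G'y')$. It is a unit vector, so it lies in $G'y'$, which proves (4).

**Extension.** The map $k$ in (4) matches the walls and their exponents. In particular, the two triples have the same type.

In type I, after reindexing, $kV_0=V_0'$, $kn_i=\pm n_i'$ and $\dim V_i=\dim V_i'$. Extend $k$ by isometries $V_i\to V_i'$.

In type II, identify both spaces with the traceless symmetric matrices. The twelve isometries of the diagonal plane that preserve the three walls are the permutations of the entries and their negatives. They extend by conjugation with a permutation matrix, up to sign.

In both cases we obtain $R_0\in O(d)$ extending $k$, with $R_0GR_0^{-1}=G'$. The $G$-invariant functions $f'\circ R_0$ and $f$ agree on $U$, hence everywhere. By (4), $R_0y\in G'y'$. Composing $R_0$ with an element of $G'$ gives the required $R$. ∎

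## Appendix C. Additional material

**(C1) Funk–Hecke formula** [22, Ch. 1]. If $Y$ is a spherical harmonic of degree $j$ and $u\in S$, then $\int(u^\top y)^kY(y)\,d\tau(y)=\lambda Y(u)$. The number $\lambda$ depends only on $(d,j,k)$, and vanishes for $j>k$.

**(C2) Cartan's classification** [12; 14, Ch. 3]. Let $M$ be a connected hypersurface of a round sphere, with constant principal curvatures. If exactly two of them are distinct, $M$ is an open subset of a product of two round spheres lying in complementary orthogonal subspaces. If $M\subset\mathbb S^4$ has three distinct ones, it is an open subset of a principal orbit of type II.

**(C3) Polar and eigenvalue coordinates** [23, Chs. I–II]. For a triple of type I or II, $U$ meets every orbit, always orthogonally. If $u$ has density proportional to $\delta$ on $U\cap S$, and $g$ is independent and Haar distributed, then $gu\sim\tau$. Every smooth $G$-invariant function $h$ satisfies, on $U$ off the walls,

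$$\Delta h=\Delta_U(h|_U)+(\nabla\log\delta)^\top\nabla h.$$
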